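# GLOBAL LINEAR CONVERGENCE OF AN INFEASIBLE PATH-FOLLOWING METHOD FOR MONOTONE POLYNOMIAL SEMI-DEFINITE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tseng proved that infeasible path-following methods for the monotone LCP over $n\times n$ symmetric block-diagonal matrices converge linearly, with a ratio between $1-O(\sqrt n)^{-1}$ and $1-O(n)^{-1}$. We remove the assumption that the mapping is affine. The mapping may have a nonlinear part that acts on $k$ variables and is monotone on all of $\Re^k$. We assume that a solution exists and that the starting point is scaled to its size. If the nonlinear part is a polynomial of degree $p$, our method solves one linear system per iteration and attains the ratio $1-O(\sqrt n+p^2\sqrt{k\ln(k+1)})^{-1}$, with no scaled Lipschitz or self-concordance assumption. If the nonlinear part is only Lipschitz continuous, the method needs $\sqrt n+k^{3/4}$ iterations, up to factors polylogarithmic in the data and the accuracy.

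## 1 Introduction

Path-following methods for the monotone semi-definite linear complementarity problem (SDLCP) go back to Kojima, Shindoh and Hara [6]. Tseng [18, Thms. 5.1 and 5.2] analyzed infeasible methods of this kind for a family of primal, primal-dual and dual search directions. He proved that, if a solution exists, they converge linearly, with a ratio between $1-O(\sqrt n)^{-1}$ and $1-O(n)^{-1}$ for suitable starting points. The linear theory has since been extended to other directions [10] and, for semi-definite programs, to better barriers [17].

Much less is known for a nonlinear monotone mapping $F$. The polynomial bounds known to us for path following assume either a scaled Lipschitz condition [1, 16, 20] or the compatibility condition of Nesterov and Nemirovskii [13, Ch. 7]. These conditions bound the nonlinearity of $F$ in terms of $\langle u,\nabla F(x)u\rangle$, and they already fail for the scalar mapping $F(x)=(x-1)^3$. Without them, one has global convergence with no global rate [19], second-order methods whose bounds are powers of $1/\epsilon$ [9], and cutting-plane methods [7, 11], whose iteration bounds are at least the dimension times $\ln(1/\epsilon)$. If $F$ is a gradient, the universal barrier [13] gives a square-root bound, but its evaluation requires volumes of convex bodies. Convex quartics are treated in [12], with a rate that depends on a condition number.

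In this paper we show that global linear convergence holds for every polynomial mapping that is monotone on the whole space. Suppose that $F$ is an affine monotone mapping plus a monotone polynomial mapping of degree $p$ in $k$ variables. If a solution exists and the starting point is scaled to its size, we obtain the ratio

$$1-O\left(\sqrt n+p^2\sqrt{k\ln(k+1)}\right)^{-1},$$

whatever the coefficients of $F$ (see Thm. 5.1). For $k=0$ this is the better end of Tseng's range. For the nonlinear complementarity problem in $n$ variables with fixed degree, it is within a factor $\sqrt{\ln n}$ of the LCP bound.

The same analysis covers every Lipschitz continuous monotone mapping. The iteration count is then $\sqrt n+k^{3/4}$ up to polylogarithmic factors, and each iteration needs one batch of polynomially many evaluations of the mapping (see Thm. 5.2). For neither class do we know of an earlier bound that is both sublinear in the dimension and polylogarithmic in $1/\epsilon$. We allow all the search directions analyzed in [18], and also a direction of Todd whose usability was left open there. Our bounds concern the number of iterations, each of which solves a linear system with $O(k^2)$ extra unknowns.

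The idea is to average $F$ against a Gaussian distribution and to treat the covariance as one more semi-definite block, with its own central-path equation. For gradient mappings, equations of this form are the optimality conditions of Gaussian variational inference [15], and the convexity behind Lem. 4.1 is known there [3]. Gaussian smoothing with a scalar covariance is used for parallel convex minimization in [2, 4], with bounds that are powers of $1/\epsilon$. Our Newton analysis follows the self-concordance arguments of [13] and, for the matrix variables, [18, Lem. 4.2]. The new point is that the enlarged system is self-concordant near its central path (Lems. 4.2 and 4.3).

We now state the problem. Let $\mathcal S$ be the space of $n\times n$ real symmetric matrices with a fixed block-diagonal structure. Let $\mathcal S_+$ and $\mathcal S_{++}$ be its positive semi-definite and positive definite cones, and let $e$ be its identity. We write $\langle x,y\rangle:=\mathrm{tr}[x^Ty]$, and $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Frobenius (or Euclidean) norm and the operator norm. We seek $(x,y)\in\mathcal S_+\times\mathcal S_+$ with

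$$\langle x,y\rangle=0,\qquad y=F(x),\tag{1.1}$$

where

$$F(x):=Mx+q+UP(U^*x).\tag{1.2}$$

Here $M:\mathcal S\mapsto\mathcal S$ is linear and monotone, $q\in\mathcal S$, and $U:\Re^k\mapsto\mathcal S$ is a linear isometry with adjoint $U^*$. The mapping $P:\Re^k\mapsto\Re^k$ is monotone, i.e., $(\zeta-\zeta')^T(P(\zeta)-P(\zeta'))\ge0$ for all $\zeta,\zeta'$. Every monotone $F:\mathcal S\mapsto\mathcal S$ has this form with $k=\dim\mathcal S$, and $k=0$ is the SDLCP of [18]. We say that $(x,y)\in\mathcal S_+\times\mathcal S_+$ has *accuracy* $\epsilon$ if $\langle x,y\rangle\le\epsilon$ and $\|F(x)-y\|\le\epsilon$.

Let $Vx:=x-UU^*x$. Let $\mathcal T$ be the space of symmetric $k\times k$ matrices, with identity $I$ and positive definite cone $\mathcal T_{++}$, and let $\mathcal Z:=\Re^k\times\mathcal T$ carry the product inner product. As in [18], we put

$$x\odot y:=x^{1/2}yx^{1/2},\qquad\phi_\omega(x,y):=\|x\odot y-\omega e\|/\omega,$$

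and we use $\odot$ on $\mathcal T$ as well.

## 2 Choices of Central Path and Search Directions

We treat two cases together, each with its own constants $m$ and $\kappa$.

**Case (P).** $P$ is a polynomial mapping of degree at most $p$, where $p\ge1$. Let $m:=p+1$ and $\kappa:=2p^2(1+\ln k)$.

**Case (L).** $P$ is Lipschitz continuous with constant $L$, and the centering parameter $\omega$ is restricted to $\omega\ge\bar\omega$ for a given $\bar\omega>0$. Let $m:=2+\ln(1+L/\bar\omega)$ and $\kappa:=12m\sqrt k$.

In both cases, let

$$\alpha:=6m,\qquad\theta:=400\alpha^2\kappa,\qquad\nu:=n+2\theta k.\tag{2.1}$$

Thus $\alpha\ge12$ and $\kappa\ge1$. [If $k=0$, then $\nu:=n$ and all quantities in $\mathcal Z$ are omitted.]

Let $P_\omega(\zeta):=P(\zeta)/\omega+\zeta$, and let $W(\zeta)$ be the symmetric part of the Jacobian $\nabla P_\omega(\zeta)$. It exists almost everywhere and satisfies $W(\zeta)\succeq I$. For $(z,c)\in\Re^k\times\mathcal T_{++}$, let $\zeta$ be Gaussian with mean $z$ and covariance $c$, and define

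$$s:=\mathrm E\,W(\zeta),\qquad G_\omega(z,c):=\left(\mathrm E\,P_\omega(\zeta),\ \tfrac12(s-\theta c^{-1})\right)\in\mathcal Z.\tag{2.2}$$

Both are infinitely differentiable in $(z,c)$, as one sees by differentiating the Gaussian density. Our central path consists of the solutions $(x,y,f,c)$, with $f\in\Re^k$, of

$$x\odot y=\omega e,\qquad y=Mx+q+Uf+\omega Vx,\qquad G_\omega(U^*x,c)=(f/\omega,0).\tag{2.3}$$

After $f$ is eliminated, the last two equations say that $y$ is a Gaussian average of $F$ plus $\omega x$, and that $c\odot s=\theta I$. Thus $(c,s)$ plays the part of one more complementary pair. The term $\omega x$ allows an infeasible start.

The first equation of (2.3) will be linearized as $Au+Bv=\omega e-x\odot y$, where the linear mappings $A,B:\mathcal S\mapsto\mathcal S$ depend on $(x,y,\omega)$. Write $d:=x^{-1}\odot u$, $h:=x\odot v$ and $r:=Au+Bv$. We require that, whenever $\phi:=\phi_\omega(x,y)\le0.1$,

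$$\|\omega d+h-r\|\le3\phi\,(\omega\|d\|+\|r\|)\qquad\forall(u,v)\in\mathcal S\times\mathcal S.\tag{2.4}$$

The following choices are taken from [18, Sec. 2].

1. *Primal scaling:* $Au:=\omega d$ and $Bv:=h$.

2. *Primal-dual scaling:* $Au$ is the symmetric part of $(x\odot y)^\tau d\,(x\odot y)^{1-\tau}$, with $\tau\in[0,\frac12]$, and $Bv:=h$. Here $x\odot y$ may be replaced by $y\odot x$.

3. *Dual scaling:* $Au:=(x\odot y)\odot d$ and $Bv:=\omega(x\odot y)^{-1}\odot h$. [The resulting equation is $y\odot u+\omega y^{-1}\odot v=\omega e-y\odot x$, conjugated by the orthogonal polar factor of $y^{1/2}x^{1/2}$.]

4. *Todd's scaling:* $Au:=y\odot u$ and $Bv:=h$.

**Lemma 2.1** *Each of these four choices satisfies* (2.4).

**Proof.** For choice 1, the left-hand side of (2.4) is zero. The common eigenvalues of $x\odot y$ and $y\odot x$ are $\omega\lambda_i$ with $|\lambda_i-1|\le\phi$. For choice 2, in an eigenbasis, $Au$ is obtained by multiplying each entry of $\omega d$ by a number in $[1-\phi,1+\phi]$, which gives (2.4). For choice 3, in an eigenbasis of $x\odot y$,

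$$[\omega d+h-r]_{ij}=(1-\lambda_i\lambda_j)\,\omega d_{ij}+(\sqrt{\lambda_i\lambda_j}-1)\,r_{ij},$$

which also gives (2.4).

For choice 4, we use a relative perturbation argument for the square root (cf. [8]). Let $t_1:=y^{1/2}/\sqrt\omega$, $t_2:=x^{-1/2}$ and $t:=t_1t_2^{-1}$. Then $Au=\omega\,tdt^T$, $t^Tt=x\odot y/\omega$, and

$$t_1(t-e)+(t-e)t_2=t_1(t-t^{-T}).$$

Use an eigenbasis of $t_1$ for the rows and an eigenbasis of $t_2$ for the columns. Each entry of $t-e$ is then the corresponding entry of $t-t^{-T}$ times a number in $(0,1)$. Hence

$$\|t-e\|\le\|t^{-T}(t^Tt-e)\|\le\phi/\sqrt{1-\phi}.$$

Since $\|t\|_\infty\le\sqrt{1+\phi}$, we obtain $\|tdt^T-d\|\le\|t-e\|(1+\|t\|_\infty)\|d\|\le3\phi\|d\|$. ■

## 3 An Infeasible Path-Following Method

We measure the error in the last equation of (2.3) in a local norm. Let

$$\Omega_\omega:=\left\{(z,c)\in\Re^k\times\mathcal T_{++}:\ \tfrac12\theta c^{-1}\preceq s\preceq\tfrac32\theta c^{-1}\right\},\qquad Q(w):=\langle w,\nabla G_\omega(z,c)w\rangle\quad(w\in\mathcal Z).$$

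By Lem. 4.1 below, $Q$ is positive definite at each point of $\Omega_\omega$. We write $\|w\|_Q:=Q(w)^{1/2}$, and $\|\cdot\|_Q^*$ for the dual norm.

Fix $\beta:=0.01$. Let $\mathcal N$ be the set of $(x,y,f,c,\omega)$ such that $x,y\in\mathcal S_{++}$, $(U^*x,c)\in\Omega_\omega$, the second equation of (2.3) holds, and

$$\phi_\omega(x,y)\le\beta,\qquad\|G_\omega(U^*x,c)-(f/\omega,0)\|_Q^*\le\beta.\tag{3.1}$$

**Algorithm 3.1** *Choose mappings $A,B$ satisfying* (2.4). *With $\zeta$ Gaussian of mean $U^*e$ and covariance $\theta I$, choose*

$$\omega^0\ge100\max\left\{1,\ \|F(e)\|,\ \|\mathrm EP(\zeta)-P(U^*e)\|+\sqrt{2\theta}\,\|\mathrm E\nabla P(\zeta)\|\right\},\tag{3.2}$$

*and let $x^0:=e$, $y^0:=F(e)+\omega^0e$, $f^0:=P(U^*e)+\omega^0U^*e$, $c^0:=\theta I$. For $t=0,1,\dots$, perform the following step.*

*Newton Step: Denote $(x,y,f,c):=(x^t,y^t,f^t,c^t)$ and let*

$$\gamma^t:=\beta/\sqrt{\nu+\|x\|^2},\qquad\omega:=\omega^t/(1+\gamma^t),\qquad R:=G_\omega(U^*x,c)-(f/\omega,0),\qquad D:=\nabla G_\omega(U^*x,c).$$

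*With $A,B,Q$ taken at this $\omega$, choose $\tilde R\in\mathcal Z$ and a linear mapping $\tilde D$ (e.g., $R$ and $D$ themselves) satisfying*

$$\|\tilde R-R\|_Q^*\le10^{-3},\qquad\|(\tilde D-D)w\|_Q^*\le10^{-3}\|w\|_Q\quad\forall w\in\mathcal Z.\tag{3.3}$$

*Let $(u,v,g,b)\in\mathcal S\times\mathcal S\times\Re^k\times\mathcal T$ solve*

$$\begin{aligned}Au+Bv&=\omega e-x\odot y,\\ v&=Mu+Ug+\omega V(u-\gamma^tx),\\ \tilde R+\tilde D(U^*u,b)&=(g/\omega,0),\end{aligned}\tag{3.4}$$

*and let $(x^{t+1},y^{t+1},f^{t+1},c^{t+1},\omega^{t+1}):=(x+u,\ y+v,\ f+g,\ c+b,\ \omega)$.*

Lem. 4.5 will show that the step is well defined. In case (P), the expectations in (2.2) are polynomials in $(z,c)$, by the formula

$$\mathrm EP(\zeta)=\sum_{0\le j\le p/2}\frac1{2^jj!}\Big(\sum_{i,l}c_{il}\partial_i\partial_l\Big)^jP(z).$$

So, for fixed $p$, both $R$ and $D$ can be computed exactly with polynomially many arithmetic operations. The tolerance in (3.3) is needed only in case (L), where we estimate them by sampling.

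Predictor steps can be added as in [18]. The proof of Thm. 5.1 is unchanged if each new iterate is replaced by any element of $\mathcal N$ with a smaller $\omega$.

## 4 Centering Properties of the Search Directions

This section shows that a Newton step maps $\mathcal N$ into itself. We use three classical facts, in which $\xi$ is a standard Gaussian vector.

- *Stein's identity.* If $\Psi$ is a polynomial or Lipschitz mapping, then $\mathrm E[\Psi(\xi)\xi^T]=\mathrm E\nabla\Psi(\xi)$.
- *Hypercontractivity* [5, Ch. 5]. If $X$ is a polynomial in $\xi$ of degree at most $j$ and $\lambda\ge2$, then $\|X\|_{L^\lambda}\le(\lambda-1)^{j/2}\|X\|_{L^2}$.
- *Markov's inequality.* If a polynomial of degree at most $p$ maps $[0,1]$ into $[0,H]$, then its derivative is at most $p^2H$ in absolute value on $[0,1]$.

We often pass to *standard coordinates* at a given point $(z,c)$. This means replacing $P_\omega$ by the monotone mapping $\xi\mapsto c^{1/2}P_\omega(z+c^{1/2}\xi)$, and each increment $(a,b)\in\mathcal Z$ by $(c^{-1/2}a,\ c^{-1}\odot b)$. The given point becomes $(0,I)$, and $W,s$ become $c\odot W$, $c\odot s$. The pairing $\langle w,G_\omega\rangle$ is unchanged at every point. Hence $Q$ and its derivatives are unchanged, and so is membership in $\Omega_\omega$.

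In standard coordinates, the derivative of the Gaussian density at $(0,I)$ along $w=(a,b)$ is the density times

$$\ell_w:=a^T\xi+\tfrac12(\xi^Tb\xi-\mathrm{tr}[b]),\qquad\text{where}\quad\mathrm E\,\ell_w^2=\|a\|^2+\tfrac12\|b\|^2\le\|w\|^2.\tag{4.1}$$

For an affine mapping $\chi:\Re^k\mapsto\Re^k$, let $\sigma(\chi):=(\mathrm E[\chi^TW\chi])^{1/2}$. This is a seminorm, because $W\succeq0$.

**Lemma 4.1** *Let $w=(a,b)\in\mathcal Z$ and $\chi(\zeta):=a+\frac12bc^{-1}(\zeta-z)$. Then*

$$Q(w)=\sigma(\chi)^2+\tfrac14\mathrm{tr}\left[(2\theta c^{-1}-s)\,bc^{-1}b\right].\tag{4.2}$$

*If $(z,c)\in\Omega_\omega$, then*

$$Q(w)\ \ge\ \sigma(\chi)^2+\tfrac\theta8\|c^{-1}\odot b\|^2\ \ge\ \|a\|^2+\tfrac\theta8\|c^{-1}\odot b\|^2,\tag{4.3}$$

*where the second inequality refers to the original coordinates.*

**Proof.** Both sides of (4.2) are invariant, so we may use standard coordinates. The vector $\zeta_\tau:=\xi+\tau\chi(\xi)$ is Gaussian with mean $\tau a$ and covariance $(I+\tau b/2)^2=I+\tau b+O(\tau^2)$. By Stein's identity, for small $\tau$,

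$$\mathrm E[P_\omega(\zeta_\tau)\xi^T]=\mathrm E[\nabla P_\omega(\zeta_\tau)]\,(I+\tau b/2).$$

Hence, with $s_\tau:=\mathrm EW(\zeta_\tau)$,

$$\mathrm E[\chi(\xi)^TP_\omega(\zeta_\tau)]=a^T\mathrm EP_\omega(\zeta_\tau)+\tfrac12\langle b,s_\tau\rangle+\tfrac\tau4\mathrm{tr}[s_\tau b^2].$$

Differentiate at $\tau=0$, using dominated convergence on the left and (4.1) on the right:

$$\sigma(\chi)^2=a^T\mathrm E[P_\omega\ell_w]+\tfrac12\langle b,\mathrm E[W\ell_w]\rangle+\tfrac14\mathrm{tr}[sb^2].\tag{4.4}$$

By (2.2), the first two terms on the right sum to $Q(w)-\frac\theta2\|b\|^2$. This proves (4.2).

On $\Omega_\omega$ we have $2\theta c^{-1}-s\succeq\frac\theta2c^{-1}$, which gives the first inequality of (4.3). The second follows from $W\succeq I$ and $\mathrm E\chi=a$. ■

The next lemma is the only place in this section where the two cases differ. Part (a) is the standard argument behind the "level" inequalities of [14, Sec. 9.5]. Part (b) determines how our bounds depend on $k$.

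**Lemma 4.2** *In standard coordinates at any point, the following hold.*

*(a) For every affine $\chi$ and every polynomial $\ell$ of degree at most 2,*

$$\mathrm E[\chi^TW\chi\,|\ell|]\le\alpha\|\ell\|_{L^2}\,\sigma(\chi)^2.$$

*In particular, $\|\mathrm E[W\ell]\|_\infty\le\alpha\|\ell\|_{L^2}\|s\|_\infty$.*

*(b) $\sigma(b\xi)^2\le\kappa\|s\|_\infty\|b\|^2$ for all $b\in\mathcal T$.*

*(c) $\sigma(bb'\xi)^2\le2\alpha\|s\|_\infty\|b\|^2\|b'\|^2$ for all $b,b'\in\mathcal T$.*

**Proof.** (a) For a polynomial $X$ of degree at most $j$, Hölder's inequality $\|X\|_{L^2}\le\|X\|_{L^1}^{1/3}\|X\|_{L^4}^{2/3}$ and hypercontractivity give $\|X\|_{L^2}\le3^j\|X\|_{L^1}$.

Now let $X:=\chi^TW\chi\ge0$. In case (P), $X$ is a polynomial of degree at most $m$. In case (L), we have $I\preceq W\preceq(1+L/\bar\omega)I$ in the original coordinates, so $X_0\le X\le(1+L/\bar\omega)X_0$ for a nonnegative quadratic polynomial $X_0$. In both cases, $\|X\|_{L^2}\le3^m\|X\|_{L^1}$. By Hölder's inequality and hypercontractivity,

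$$\mathrm E[X|\ell|]\le\|X\|_{L^1}^{1-1/m}\|X\|_{L^2}^{1/m}\|\ell\|_{L^{2m}}\le3(2m-1)\|X\|_{L^1}\|\ell\|_{L^2}.$$

This is the first claim. The second follows by taking $\chi$ constant.

(b) Consider case (P). For an orthogonal projection $\Pi$ of rank $j$, let

$$\varphi(\tau):=\mathrm E\left[(\Pi\xi)^TP_\omega(\xi-\tau\Pi\xi)\right].$$

This is a polynomial of degree at most $p$, and it is nonincreasing because $P_\omega$ is monotone. Stein's identity gives $\varphi(0)=\mathrm{tr}[\Pi s]\le j\|s\|_\infty$. Also $\varphi(1)=0$, because $\Pi\xi$ and $\xi-\Pi\xi$ are independent. Markov's inequality therefore yields

$$\sigma(\Pi\xi)^2=-\varphi'(0)\le p^2j\|s\|_\infty.$$

Let $b\succeq0$ have eigenvalues $b_1\ge\dots\ge b_k$, and put $b_{k+1}:=0$. Then $b=\sum_j(b_j-b_{j+1})\Pi_j$, where $\Pi_j$ is an orthogonal projection of rank $j$. Hence

$$\sigma(b\xi)\le p\|s\|_\infty^{1/2}\sum_{j=1}^kb_j(\sqrt j-\sqrt{j-1})\le p\|s\|_\infty^{1/2}\|b\|\sqrt{1+\ln k},$$

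where the first inequality uses the triangle inequality and summation by parts, and the second uses $(\sqrt j-\sqrt{j-1})^2\le1/j$. Splitting a general $b$ into its positive and negative parts costs a further factor $\sqrt2$.

Consider case (L). Taking $w=(0,b)$ in (4.4), and using part (a) and (4.1), we obtain

$$\sigma(b\xi)^2=2\langle b,\mathrm E[W\ell_w]\rangle+\mathrm{tr}[sb^2]\le2\sqrt k\,\|b\|\cdot\alpha\frac{\|b\|}{\sqrt2}\|s\|_\infty+\|s\|_\infty\|b\|^2.$$

The right-hand side is at most $2\alpha\sqrt k\,\|s\|_\infty\|b\|^2$, and $2\alpha\sqrt k=\kappa$.

(c) For unit vectors $a_1,a_2$, part (a) with $\chi=a_1$ and $\ell=(a_2^T\xi)^2$ gives $\sigma(a_1a_2^T\xi)^2\le\sqrt3\,\alpha\|s\|_\infty$. Apply the triangle inequality to a singular value decomposition of $bb'$, whose singular values sum to at most $\|b\|\|b'\|$. ■

We can now prove that $G_\omega$ is self-concordant on $\Omega_\omega$. Part (d) uses the identity, familiar from Korn's inequality, that recovers the second derivative of a mapping from the symmetric part of its Jacobian.

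**Lemma 4.3** *Let $(z,c)\in\Omega_\omega$ and $w,w'\in\mathcal Z$, and let $\partial_{w'}$ denote the derivative with respect to $(z,c)$ along $w'$. Then:*

*(a) $5\alpha\|w\|\le\|w\|_Q$ in standard coordinates;*

*(b) $|\partial_{w'}Q(w)|\le\|w'\|_Q\,Q(w)$;*

*(c) $|\partial_{w'}\ln(a_0^Tsa_0/a_0^Tc^{-1}a_0)|\le\|w'\|_Q$ for every nonzero $a_0\in\Re^k$;*

*(d) $\|\nabla^2G_\omega(z,c)[w,w]\|_Q^*\le3\|w\|_Q^2$.*

**Proof.** Use standard coordinates, so that $\frac12\theta I\preceq s\preceq\frac32\theta I$. Write $w=(a,b)$, $w'=(a',b')$, $\chi=a+\frac12b\xi$, and $J:=\sqrt{\theta/8}\,\|b\|$. By (4.3), $\sigma(\chi)^2+J^2\le Q(w)$.

(a) By Lem. 4.2(b),

$$\sqrt{\theta/2}\,\|a\|\le\sigma(a)\le\sigma(\chi)+\tfrac12\sigma(b\xi)\le\sigma(\chi)+\sqrt{3\kappa}\,J\le\sqrt{(1+3\kappa)Q(w)}.$$

Together with $\|b\|^2\le8Q(w)/\theta$, this gives $\|w\|^2\le16\kappa Q(w)/\theta=Q(w)/(25\alpha^2)$.

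(b) We differentiate (4.2), in which $\sigma(\chi)^2$ depends on $(z,c)$ through both the density and $\chi$:

$$\begin{aligned}\partial_{w'}Q(w)={}&\mathrm E[\chi^TW\chi\,\ell_{w'}]-\mathrm E[\chi^TWb(a'+b'\xi)]\\&-\tfrac14\mathrm{tr}\left[(2\theta b'+\mathrm E[W\ell_{w'}])\,b^2\right]-\tfrac14\mathrm{tr}\left[(2\theta I-s)\,bb'b\right].\end{aligned}$$

We bound these terms in absolute value. By Lem. 4.2(a), the first is at most $\alpha\|w'\|\sigma(\chi)^2$. By the Cauchy-Schwarz inequality and Lem. 4.2(c), the second is at most

$$\sigma(\chi)\sqrt{3\theta/2}\,\|b\|\left(\|a'\|+\sqrt{2\alpha}\,\|b'\|\right)\le\sqrt{12(1+2\alpha)}\,\sigma(\chi)J\,\|w'\|\le\alpha\|w'\|Q(w),$$

where the last inequality uses $\sigma(\chi)J\le Q(w)/2$ and $\alpha\ge12$. By Lem. 4.2(a), the last two terms together are at most

$$\tfrac14\left(2\theta+\tfrac32\alpha\theta+\tfrac32\theta\right)\|b\|^2\|w'\|=(7+3\alpha)J^2\|w'\|\le4\alpha J^2\|w'\|.$$

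The total is at most $5\alpha\|w'\|Q(w)$, and part (a) completes the proof.

(c) By Lem. 4.2(a), the logarithmic derivative of $a_0^Tsa_0$ is at most $\alpha\|w'\|$ in absolute value. That of $a_0^Tc^{-1}a_0$ is at most $\|b'\|$. Now use part (a).

(d) Let $T(w_1,w_2,w_3):=\langle w_3,\nabla^2G_\omega[w_1,w_2]\rangle$, which is symmetric in $w_1,w_2$. The symmetric bilinear form associated with the quadratic form $\partial_{w_1}Q$ is

$$K_{w_1}(w_2,w_3):=\tfrac12\left(T(w_1,w_2,w_3)+T(w_1,w_3,w_2)\right).$$

A symmetric bilinear form has the same norm as its quadratic form, so part (b) gives $|K_{w_1}(w_2,w_3)|\le\|w_1\|_Q\|w_2\|_Q\|w_3\|_Q$. The claim follows from $T(w,w,w')=2K_w(w,w')-K_{w'}(w,w)$. ■

**Lemma 4.4** *Suppose $(z,c)\in\Omega_\omega$ and $\|G_\omega(z,c)-(f/\omega,0)\|_Q^*\le1$ for some $f\in\Re^k$.*

*(a) We have $0.99\,\theta c^{-1}\preceq s\preceq1.01\,\theta c^{-1}$.*

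*(b) Let $\delta:=\|w\|_Q\le1/5$. Then the segment from $(z,c)$ to $(z,c)+w$ lies in $\Omega_\omega$, and the local norms at any two of its points differ by a factor of at most $9/8$. In the dual norm at $(z,c)+w$,*

$$\|G_\omega((z,c)+w)-G_\omega(z,c)-\nabla G_\omega(z,c)w\|_Q^*\le3\delta^2.$$

**Proof.** Use standard coordinates at $(z,c)$.

(a) By (4.2) and Lem. 4.2(b), $Q(0,b)\le\frac38\theta(\kappa+1)\|b\|^2\le\kappa\theta\|b\|^2$. The hypothesis then gives $\frac12\langle b,s-\theta I\rangle\le\sqrt{\kappa\theta}\,\|b\|$ for all $b\in\mathcal T$. Hence $\|s-\theta I\|\le2\sqrt{\kappa\theta}=\theta/(10\alpha)\le\theta/100$.

(b) Assume $w\ne0$. By Lem. 4.3(a), $\|w\|<1$, so the covariance is positive definite along the segment. Let $\bar\tau\in[0,1]$ be the largest number such that $(z,c)+\tau w\in\Omega_\omega$ for all $\tau\in[0,\bar\tau]$, and let $\delta(\tau)$ be the local norm of $w$ at $(z,c)+\tau w$.

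On $[0,\bar\tau]$, Lem. 4.3(b) gives $|\delta'(\tau)|\le\delta(\tau)^2/2$, so

$$\delta(\tau)\le\frac{\delta}{1-\delta/2}\le\tfrac{10}9\delta\le\tfrac29.$$

By Lem. 4.3(c), the ratios $a_0^Tsa_0/a_0^Tc^{-1}a_0$ change by a factor of at most $\exp(2/9)<1.25$ on this interval. By part (a), they stay in $[0.79\theta,1.27\theta]$, so continuity forces $\bar\tau=1$.

By Lem. 4.3(b) again, local norms change by a factor of at most $\exp(1/9)\le9/8$. Taylor's formula and Lem. 4.3(d) then bound the remainder by $\frac12\cdot\frac98\cdot3(\frac{10}9\delta)^2\le3\delta^2$. ■

The following centering lemma takes the place of [18, Lem. 4.2].

**Lemma 4.5** *Suppose $(x^t,y^t,f^t,c^t,\omega^t)\in\mathcal N$ and, in case (L), $\omega^{t+1}\ge\bar\omega$. Then $(U^*x^t,c^t)\in\Omega_{\omega^{t+1}}$, the system* (3.4) *has a unique solution, and the next iterate lies in $\mathcal N$.*

**Proof.** We use the notation of Algorithm 3.1, with $\gamma:=\gamma^t\le\beta$ and $z:=U^*x$. We write $W^t,s^t,Q^t,R^t$ for the quantities at the parameter $\omega^t$, and $W,s,Q,R$ for those at $\omega=\omega^t/(1+\gamma)$.

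We first estimate the effect of decreasing the parameter. Since $W-W^t=\gamma(W^t-I)$, we have $W\succeq W^t$ and $s^t\preceq s\preceq(1+\gamma)s^t$. So Lem. 4.4(a) gives $(z,c)\in\Omega_\omega$. By (4.2) and (4.3), for all $w=(a,b)$,

$$Q(w)\ge Q^t(w)-\tfrac38\gamma\theta\|c^{-1}\odot b\|^2\ge(1-3\gamma)Q^t(w).$$

Moreover, $R=(1+\gamma)R^t-\gamma R_\infty$, where $R_\infty:=(z,\frac12(I-\theta c^{-1}))$. From $I\preceq s^t\preceq\frac32\theta c^{-1}$ we get $c\preceq\frac32\theta I$, so $\|c-\theta I\|\le\theta\sqrt k$. Thus, by (4.3),

$$\langle R_\infty,w\rangle=z^Ta+\tfrac12\langle c-\theta I,\ c^{-1}\odot b\rangle\le\sqrt{\|z\|^2+2\theta k}\;\|w\|_{Q^t}.$$

The choice of $\gamma$ now gives

$$\|R\|_Q^*\le\frac{(1+\gamma)\beta+\beta}{\sqrt{1-3\gamma}}\le0.021,\qquad\phi:=\phi_\omega(x,y)\le(1+\gamma)\beta+\gamma\sqrt n\le0.021,\qquad\gamma\|Vx\|\le0.01.\tag{4.5}$$

Next we bound a solution of (3.4). Let $d,h,r$ be as in (2.4), so that $\|r\|=\omega\phi$, and let

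$$w:=(U^*u,b),\qquad\varepsilon:=(\omega d+h-r)/\omega,\qquad\delta^2:=\|d\|^2+\|w\|_Q^2+\|Vu\|^2.$$

By (2.4), $\|\varepsilon\|\le3\phi(\|d\|+\phi)$. Since $\langle u,v\rangle=\langle d,h\rangle$,

$$\langle u,v\rangle/\omega=\langle d,\ r/\omega+\varepsilon-d\rangle\le0.023\|d\|-0.93\|d\|^2.$$

On the other hand,

$$\begin{aligned}\langle u,v\rangle/\omega&\ge\langle w,\tilde R+\tilde Dw\rangle+\|Vu\|^2-\gamma\langle Vu,Vx\rangle\\&\ge0.999\|w\|_Q^2-0.022\|w\|_Q+\|Vu\|^2-0.01\|Vu\|,\end{aligned}$$

where the first inequality uses the last two equations of (3.4) and the monotonicity of $M$, and the second uses (3.3) and (4.5). The two estimates together give $0.93\delta^2\le0.034\delta$, so $\delta\le0.04$.

For the homogeneous version of (3.4), the same estimates hold without their linear terms. They give $u=0$ and $b=0$, and then $g=0$ and $v=0$. As the system is square, it has a unique solution.

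Finally we examine the new iterate. Let $x':=x+u$ and $y':=y+v$. Since $\omega^t-\gamma\omega=\omega$, the second equation of (3.4) shows that the second equation of (2.3) still holds. We have $x'=x\odot(e+d)\in\mathcal S_{++}$ and $x\odot y'=\omega(e-d+\varepsilon)$, with $\|\varepsilon\|\le0.004$. Since $x'\odot y'$ is similar to $(e+d)(x\odot y')$,

$$\phi_\omega(x',y')^2=\mathrm{tr}\left[\big((e+d)(e-d+\varepsilon)-e\big)^2\right]\le\|(e+d)\varepsilon-d^2\|^2\le(1.04\cdot0.004+0.04^2)^2\le\beta^2.$$

In particular, $y'\in\mathcal S_{++}$.

By (4.5), Lem. 4.4(b) applies at the parameter $\omega$, so $(z,c)+w\in\Omega_\omega$. By the third equation of (3.4), the new residual is the Taylor remainder of that lemma plus $(R-\tilde R)+(D-\tilde D)w$. Its dual norm at the new point is therefore at most $3(0.04)^2+\frac98(1.04)10^{-3}\le\beta$. ■

## 5 Global Convergence Analysis

Let $\Sigma$ be the set of $(x,y)\in\mathcal S_+\times\mathcal S_+$ satisfying (1.1). The next lemma bounds the size and the infeasibility of the points of $\mathcal N$. It plays the role of Mizuno's bound in [18, Lem. 5.1].

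**Lemma 5.1** *Let $(x,y,f,c,\omega)\in\mathcal N$.*

*(a) For every $(x^*,y^*)\in\Sigma$, we have $\|x\|^2\le\|x^*\|^2+3\nu$.*

*(b) If $\omega\le1$ and $\bar L$ is a Lipschitz constant of $P$ on the unit ball around $U^*x$, then*

$$\|F(x)-y\|\le\omega\|x\|+(\bar L+2\nu)\sqrt\omega.$$

**Proof.** Let $z:=U^*x$. We first show that

$$a^T\left(P_\omega(z+a)-f/\omega\right)\ge\tfrac12\|a\|^2-3\theta k-\beta\qquad\forall a\in\Re^k.\tag{5.1}$$

Assume $a\neq0$. Let $\delta:=\|(a,0)\|_Q$, $\tau:=\min\{\frac12,\frac1{5\delta}\}$ and $z':=z+\tau a$. Let $\bar P(\cdot)$ be the first component of $G_\omega(\cdot,c)$. By Lem. 4.4(b), we have $(z',c)\in\Omega_\omega$ and $a^T(\bar P(z')-\bar P(z))\ge(8/9)^2\tau\delta^2$. By (3.1), we have $a^T(\bar P(z)-f/\omega)\ge-\beta\delta$. Hence

$$a^T(\bar P(z')-f/\omega)\ge\tfrac34\tau\delta^2-\beta\delta\ge-\beta,\tag{5.2}$$

where the last inequality holds because either $\tau\delta=1/5$ or $\delta\le2/5$.

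Now let $\zeta$ be Gaussian with mean $z'$ and covariance $c$. Since $P$ is monotone,

$$(z+a-\zeta)^T(P_\omega(z+a)-P_\omega(\zeta))\ge\|z+a-\zeta\|^2.$$

By Stein's identity and $(z',c)\in\Omega_\omega$, we have $\mathrm E[(\zeta-z')^TP_\omega(\zeta)]=\langle c,\mathrm EW(\zeta)\rangle\le\frac32\theta k$. Taking expectations therefore gives

$$(1-\tau)\,a^T(P_\omega(z+a)-\bar P(z'))\ge(1-\tau)^2\|a\|^2-\tfrac32\theta k.$$

Dividing by $1-\tau\ge\frac12$ and adding (5.2) proves (5.1).

(a) Let $z^*:=U^*x^*$ and $a:=z^*-z$. Then

$$\begin{aligned}(1+\beta)n&\ge\langle x,y\rangle/\omega\ \ge\ \langle x^*-x,\ y^*-y\rangle/\omega\\&\ge a^T(P_\omega(z^*)-f/\omega)-a^Tz^*+\langle x-x^*,Vx\rangle\\&\ge\tfrac12\left(\|z\|^2-\|z^*\|^2\right)+\tfrac12\left(\|Vx\|^2-\|Vx^*\|^2\right)-3\theta k-\beta.\end{aligned}$$

Here the first inequality uses (3.1), and the second uses $\langle x^*,y^*\rangle=0$ and semi-definiteness. The third uses (1.2), the second equation of (2.3) and the monotonicity of $M$. The fourth uses (5.1). Since $\|x\|^2=\|z\|^2+\|Vx\|^2$, and likewise for $x^*$, part (a) follows.

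(b) Let $g:=f-P(z)-\omega z$, so that $y-F(x)=Ug+\omega x$. Multiplying (5.1) by $\omega$ gives

$$a^Tg\le a^T(P(z+a)-P(z))+\tfrac\omega2\|a\|^2+\tfrac32\nu\omega.$$

If $g\ne0$, take $a:=\sqrt\omega\,g/\|g\|$. This yields $\|g\|\le(\bar L+2\nu)\sqrt\omega$. ■

Lems. 4.5 and 5.1 give our main result.

**Theorem 5.1** *Let $F$ have the form* (1.2), *with $P$ a monotone polynomial mapping of degree at most $p$ on $\Re^k$. Run Algorithm 3.1 with the constants of case (P), so that $\nu=n+O(p^4k\ln(k+1))$. Then, for all $t$,*

$$(x^t,y^t)\in\mathcal S_{++}\times\mathcal S_{++},\qquad\phi_{\omega^t}(x^t,y^t)\le\beta,\qquad\langle x^t,y^t\rangle\le(1+\beta)n\omega^t.\tag{5.3}$$

*The sequence $\{(x^t,y^t)\}$ is bounded if and only if $\Sigma\ne\emptyset$, and in that case all its cluster points lie in $\Sigma$. For any $(x^*,y^*)\in\Sigma$ and all $t$,*

$$\omega^{t+1}\le\frac{\omega^t}{1+\eta},\qquad\text{where}\quad\eta:=\frac{\beta}{\sqrt{4\nu+\|x^*\|^2}}.\tag{5.4}$$

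*Moreover, let $\Delta:=\sqrt{\|x^*\|^2+3\nu}$, let $\bar L$ be a Lipschitz constant of $P$ on the ball of radius $\Delta+1$ around the origin, and let $C:=\Delta+\bar L+2\nu$. Then $\|F(x^t)-y^t\|\le C\sqrt{\omega^t}$ whenever $\omega^t\le1$. Hence accuracy $\epsilon\in(0,1]$ is reached in $O(\eta^{-1}\ln(C\omega^0/\epsilon))$ iterations.*

**Proof.** We check that the starting point lies in $\mathcal N$. It satisfies the second equation of (2.3), and $\phi_{\omega^0}(x^0,y^0)=\|F(e)\|/\omega^0\le\beta$. Let $\zeta$ be as in (3.2), and let $\bar s$ be the symmetric part of $\mathrm E\nabla P(\zeta)$. Then $\theta(c^0)^{-1}=I$ and $s=I+\bar s/\omega^0$, so (3.2) gives $(U^*e,c^0)\in\Omega_{\omega^0}$. The residual in (3.1) equals

$$\left(\mathrm EP(\zeta)-P(U^*e),\ \tfrac12\bar s\right)/\omega^0.$$

By (4.3), $Q(a,b)\ge\|a\|^2+\|b\|^2/(8\theta)$, so (3.2) bounds the dual norm of this residual by $\beta$.

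By Lem. 4.5 and induction, every iterate lies in $\mathcal N$, which gives (5.3).

Assume $\{x^t\}$ is bounded. Then $\{\gamma^t\}$ is bounded away from zero, so $\omega^t\to0$. By (5.3) and Lem. 5.1(b), $\langle x^t,y^t\rangle\to0$ and $F(x^t)-y^t\to0$. Thus $\{y^t\}$ is bounded, and every cluster point of $\{(x^t,y^t)\}$ lies in $\Sigma$.

Conversely, assume $(x^*,y^*)\in\Sigma$. Lem. 5.1(a) gives $\|x^t\|\le\Delta$ for all $t$, so $\{x^t\}$ is bounded and $\gamma^t\ge\eta$. This proves (5.4). The residual bound follows from Lem. 5.1(b). Since $(1+\beta)n\le C$, accuracy $\epsilon$ is attained once $\omega^t\le(\epsilon/C)^2$. ■

**Theorem 5.2** *Let $F$ have the form* (1.2), *with $P$ monotone and Lipschitz continuous on $\Re^k$ with constant $L$. Suppose some $(x^*,y^*)\in\Sigma$ satisfies $\|x^*\|^2\le n+k$. For $\epsilon\in(0,1]$, let*

$$\Lambda:=\ln\frac{2+n+L+\|F(e)\|}{\epsilon},\qquad\bar\omega:=\exp(-C_0\Lambda),$$

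*where $C_0$ is a sufficiently large absolute constant. Run Algorithm 3.1 with the constants of case (L) and $\omega^0:=100\max\{1,\|F(e)\|,2L\sqrt\nu\}$, and stop when $\omega^t\le2\bar\omega$. Then the algorithm stops after*

$$O\left(\sqrt n\,\Lambda+k^{3/4}\Lambda^{5/2}\right)\tag{5.5}$$

*iterations, at a point of accuracy $\epsilon$.*

*Moreover, for any $\pi\in(0,1)$, the data $\tilde R,\tilde D$ of each iteration can be formed from one batch of evaluations of $P$, of size polynomial in $\exp(\Lambda)$ and $1/\pi$, so that* (3.3) *holds in all iterations with probability at least $1-\pi$.*

**Proof.** For $\zeta$ as in (3.2), we have $\|\mathrm EP(\zeta)-P(U^*e)\|\le L\sqrt{\theta k}$ and $\|\mathrm E\nabla P(\zeta)\|\le L\sqrt k$. So $\omega^0$ satisfies (3.2). Since $1+\gamma^t\le2$, every parameter used is at least $\bar\omega$. As in the proof of Thm. 5.1, all iterates lie in $\mathcal N$, with $\|x^t\|^2\le4\nu$ and $\gamma^t\ge\beta/\sqrt{5\nu}$.

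Here $m\le(C_0+3)\Lambda$, so (2.1) gives $\nu=n+O(C_0^3\Lambda^3k^{3/2})$. In particular $\ln(\omega^0/\bar\omega)=O(\Lambda)$, and (5.5) follows. By (5.3), Lem. 5.1(b) and $k\le n^2$, the final values of $\langle x,y\rangle$ and $\|F(x)-y\|$ are

$$O\left((L+\nu)\sqrt{\bar\omega}\right)=O\left(C_0^3\Lambda^3\exp((3-C_0/2)\Lambda)\right).$$

As $\Lambda\ge1$, both are below $\exp(-\Lambda)\le\epsilon$ when $C_0$ is large enough.

It remains to prove the claim about sampling. Consider an iteration that starts in $\mathcal N$, so that $(z,c):=(U^*x,c)\in\Omega_\omega$ by Lem. 4.5. From $I\preceq s\preceq(1+L/\bar\omega)I$ we obtain

$$c\preceq\tfrac32\theta I,\qquad c^{-1}\preceq\tfrac2\theta(1+L/\bar\omega)I.\tag{5.6}$$

By (4.3) and (5.6), $Q(w)\ge\|w\|^2/(18\theta)$. Hence (3.3) holds if $\tilde R-R$ and $\tilde D-D$ have Frobenius norm at most $10^{-3}/(18\theta)$.

Apart from explicit terms, the entries of $R$ and $D$ are fixed combinations of partial derivatives of order at most two of $(z,c)\mapsto\mathrm EP(\zeta)/\omega$. Differentiate the Gaussian density. Up to the known term $P(z)/\omega$, each such derivative becomes the expectation of a component of $(P(\zeta)-P(z))/\omega$ times a polynomial of bounded degree in the entries of $c^{-1}$ and $c^{-1}(\zeta-z)$.

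By (5.6) and Lipschitz continuity, the variances of these random variables are bounded by a polynomial in $\exp(\Lambda)$. So are $\theta$, the number of entries, and the bound (5.5). We replace the expectations by sample means over a fresh batch of independent draws of $\zeta$. Chebyshev's inequality and a union bound over the entries and the iterations then give the claim. ■

The size of the solution is handled by scaling the starting point. Starting from $\rho e$ amounts to applying the method to $x\mapsto F(\rho x)$. This mapping has the form (1.2) with the same $n,k,p$, and $x^*$ becomes $x^*/\rho$. If $\rho\ge\|x^*\|/\sqrt{n+k}$, then the size assumption of Thm. 5.2 holds for the scaled problem, and (5.4) gives

$$\eta^{-1}=O\left(\sqrt n+p^2\sqrt{k\ln(k+1)}\right).$$

The coefficients of $F$, and any overestimate of $\rho$, enter the iteration count only through the logarithm. For $k=0$ this gives the ratio $1-O(\sqrt n)^{-1}$. The weaker condition $\rho\ge\mathrm{tr}[x^*]/n$ used in [18] gives $1-O(n)^{-1}$, as it does there.

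The iterates also give information when no solution is known to exist. By Lem. 5.1(a), there is no $(x^*,y^*)\in\Sigma$ with $\|x^*\|^2<\|x^t\|^2-3\nu$.

Two questions remain open. First, the Gaussian average requires $P$ to be monotone on all of $\Re^k$, so mappings that are monotone only on $\mathcal S_+$ are not covered. Second, we do not know whether the exponent $3/4$ in Thm. 5.2 can be lowered to $1/2$.
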